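# Overconfidence of risk averse Kalman filters for uncertain dynamical systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kunisch and Schröder estimate the state of a linear system with uncertain parameters by minimizing a risk measure of the energies of a family of Kalman filters. We ask whether aversion to large energies protects against large errors, and answer this for long time horizons. For stable, identifiable families observed in white noise, any positive risk aversion makes the estimator follow a single Kalman filter, namely one whose actual output error exceeds its reported error by the largest amount. The resulting worst case output error is never below that of the best fixed filter of the family, and it is minimax only in the trivial case. With the opposite sign of the risk parameter the estimator is always minimax. The results cover compact parameter sets and arbitrary ties between models, and are illustrated by explicit examples.

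## 1. Introduction

We study the reconstruction, over long time horizons, of the state of a disturbed linear system
$$\dot x(t)=A_\sigma x(t)+Bv(t),\qquad x(0)=x_0+\eta,$$
from the measurements
$$y(t)=Cx(t)+\mu(t).$$
The parameter $\sigma\in\Sigma$ is unknown. It determines the system matrix and the covariances of $\eta$ and $v$.

For a known parameter the problem is solved by the Kalman–Bucy filter [8], which Mortensen [17] characterized as the minimizer of an energy. Kunisch and Schröder run one filter for each $\sigma$. In [12] they minimize the expected energy. In [13] they minimize its entropic risk with risk aversion $\theta>0$, or its maximum, with the aim of making large reconstruction errors less probable. They prove regularity results and upper error bounds on a fixed horizon. The errors for different $\theta$ are compared numerically.

An energy is not an error, so one may ask whether aversion to the former protects against the latter. We allow both signs of $\theta$ and show that in the long run the answer depends on the sign. Call the actual mean square output error of a filter, minus the value reported by its Riccati equation, its *overconfidence*. For $\theta>0$ the estimator follows a most overconfident filter, and for $\theta<0$ a least overconfident one (Theorem 3.4). For stable, identifiable families with known output covariance this has the following consequences.

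- The risk averse estimator approaches the correct Kalman filter for at most one true model (Corollary 3.5).
- Its worst case output error is at least that of the best fixed filter, and is not minimax unless all models have the same output spectrum. If the family has a smallest and a largest spectrum, it equals that of the *worst* fixed filter (Theorem 4.1).
- The risk seeking estimator is minimax among all estimators (Theorem 4.1).
- For generic small uncertainties, the state error exceeds a given threshold with higher probability under risk aversion than under risk neutrality (Proposition 4.3).

We comment on related work. Convergence of finite filter banks weighted by likelihood is classical [2, 6], see [5] for continuous time. Those weights identify the true model. In white noise, energy and negative log-likelihood differ by a trace term familiar from [1], and as a result neither sign of $\theta$ identifies the model in general. Our use of this bias for $\theta<0$ resembles the biased likelihood argument of Kumar and Becker [11]. Minimax filters for uncertain covariances are obtained from saddle points in [18], whereas we need no saddle point and no convexity of $\Sigma$. A different minimax design for finite families is given in [10].

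The main technical difficulty is caused by ties. When several models fit equally well, standard arguments give concentration of the weights on the set of these models, see [3] and the recent discussion in [16]. This does not suffice here, because an average of tied filters can be better than each of them. For finitely many tied models and independent data, the posterior is known to pick one at random [7, 20]. We prove such a statement for filter banks with arbitrary compact sets of ties. To do so we adapt the argument of Kim and Pollard [9, Lem. 2.6] for the uniqueness of Gaussian maxima.

## 2. The Kalman filters and their energies

Let $B\in\mathbb R^{n,m}$, $C\in\mathbb R^{r,n}\setminus\{0\}$ and $x_0\in\mathbb R^n$ be given. The output covariance $Q$ is known, as in both examples of [13]. After rescaling the output we have $Q=\mathrm{Id}$.

We identify a parameter with the triple $\sigma=(A_\sigma,\Gamma_\sigma,R_\sigma)$. Let $\mathcal U$ be the open set of triples for which $A_\sigma$ is Hurwitz, $(A_\sigma,B)$ is controllable, and $\Gamma_\sigma,R_\sigma$ are symmetric positive definite. Throughout, $\Sigma\subset\mathcal U$ is compact and $\nu$ is a probability measure with support $\Sigma$. In [13] the set $\Sigma$ is finite and $\nu$ is uniform.

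### 2.1. The deterministic formulation

For a locally square integrable output, the filter with parameter $\sigma$ is given by
$$\begin{aligned}
\dot{\widehat x}_\sigma&=A_\sigma\widehat x_\sigma+K_\sigma(t)(y-C\widehat x_\sigma), &\widehat x_\sigma(0)&=x_0,\\
\dot\Pi_\sigma&=A_\sigma\Pi_\sigma+\Pi_\sigma A_\sigma^\top-\Pi_\sigma C^\top C\Pi_\sigma+BR_\sigma B^\top, &\Pi_\sigma(0)&=\Gamma_\sigma,
\end{aligned}\tag{2.1}$$
where $K_\sigma=\Pi_\sigma C^\top$. We write $P_\sigma=\Pi_\sigma^{-1}$ and $\|x\|_P^2=x^\top Px$, and set
$$\mathcal V_\sigma(t,x)=\|x-\widehat x_\sigma(t)\|^2_{P_\sigma(t)}+\ell_\sigma(t),\qquad 
\ell_\sigma(t)=\int_0^t\|y-C\widehat x_\sigma\|^2-\|y\|^2\,\mathrm ds .$$
This is the energy of [13] minus $\int_0^t\|y\|^2\,\mathrm ds$. The subtracted term depends neither on $\sigma$ nor on $x$, so it affects none of the minimizers below.

For $f\in C(\Sigma)$ and real $\theta\ne0$ define
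$$\rho_\theta(f)=\frac1\theta\ln\int e^{\theta f}\,\mathrm d\nu,\qquad \rho_0(f)=\int f\,\mathrm d\nu,\qquad\rho_\infty(f)=\max f,\qquad\rho_{-\infty}(f)=\min f .$$
The estimator $\widehat x_\theta(t)$ is a minimizer of the continuous and coercive function $x\mapsto\rho_\theta(\mathcal V_\cdot(t,x))$. For $\theta\ge0$ it is unique and is the estimator of [12, 13]. For $\theta<0$ we fix any measurable selection. The subscripts $\sigma$ and $\tau$ always refer to individual filters.

For a nonempty, relatively open $U\subset\Sigma$ and $\beta\in(0,\infty)$ let
$$\Lambda^\beta_U(f)=\frac1\beta\ln\int_Ue^{\beta f}\,\mathrm d\nu,\qquad\Lambda_U^\infty(f)=\sup_Uf .$$
These functionals are monotone and commute with the addition of constants. Hence they are 1-Lipschitz in the maximum norm. For $\theta\neq0$ we write
$$\varsigma=\operatorname{sgn}\theta,\qquad a_U(t)=\Lambda^{|\theta|}_U(\varsigma\ell_\cdot(t)),\qquad b(t)=\max_{\sigma\in\Sigma}\|\widehat x_\sigma(t)\|.$$

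**Lemma 2.1.** *There is a constant $c$, independent of $t$, $y$ and $\theta$, such that for every $\theta\in[-\infty,\infty]\setminus\{0\}$ and $t\ge0$ some probability measure $\alpha_t$ on $\Sigma$ has the following properties.*

*(i) For all $x\in\mathbb R^n$ it holds that $\|\widehat x_\theta(t)-x\|\le c\int\|\widehat x_\sigma(t)-x\|\,\alpha_t(\mathrm d\sigma)$.*

*(ii) If $a_{U'}(t)-a_U(t)\ge c\,b(t)^2+\Delta$ with $\Delta>0$, then $\alpha_t(U)\le e^{-|\theta|\Delta}$, where $e^{-\infty}=0$.*

*Proof.* The optimality condition has the form
$$\int P_\sigma(t)(\widehat x_\theta(t)-\widehat x_\sigma(t))\,\alpha_t(\mathrm d\sigma)=0 .$$
For finite $\theta$, the measure $\alpha_t$ is proportional to $e^{\theta\mathcal V_\sigma(t,\widehat x_\theta(t))}\nu(\mathrm d\sigma)$. For $\theta=\pm\infty$ it is carried by the maximizers of $\sigma\mapsto\varsigma\mathcal V_\sigma(t,\widehat x_\theta(t))$. Indeed, the subdifferential of the maximum is the convex hull of the active gradients, and a minimizer of the minimum minimizes every active $\mathcal V_\sigma$.

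By Lemma A.1 the matrices $P_\sigma(t)$ are uniformly bounded and uniformly positive definite. This gives (i). Taking $x=0$ in (i) and enlarging $c$, we find
$$0\le\mathcal V_\sigma(t,\widehat x_\theta(t))-\ell_\sigma(t)\le c\,b(t)^2 .$$
For finite $\theta$, assertion (ii) now follows from $\alpha_t(U)\le\alpha_t(U)/\alpha_t(U')$. For infinite $\theta$, its hypothesis implies that $U$ contains no maximizer. ∎

### 2.2. The stochastic formulation

To speak of error probabilities, let $\tau\in\Sigma$ be the true parameter and consider
$$\mathrm dX_t=A_\tau X_t\,\mathrm dt+BR_\tau^{1/2}\mathrm dw^1_t,\qquad \mathrm dY_t=CX_t\,\mathrm dt+\mathrm dw^2_t,\qquad Y_0=0. \tag{2.2}$$
The standard Brownian motions $w^1,w^2$ and the initial state $X_0\sim\mathcal N(x_0,\Gamma_\tau)$ are independent. We write $\mathbb P_\tau,\mathbb E_\tau$ for probability and expectation, and $\mathcal Y_t$ for the filtration of $Y$. The energies extend to such observations by continuity, in the manner of Clark [4].

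**Lemma 2.2.** *For every $t$, the map $Y=\int_0^\cdot y\,\mathrm ds\mapsto(\widehat x_\sigma(t),\ell_\sigma(t))_{\sigma\in\Sigma}$ extends uniquely to a map on continuous paths starting at zero that is continuous for the maximum norms on $[0,t]$ and $\Sigma$. For the observation (2.2), the filter solves (2.1) with $\mathrm dY$ in place of $y\,\mathrm dt$. With an Itô integral it holds that*
$$\ell_\sigma(t)=\int_0^t\|C\widehat x_\sigma\|^2\,\mathrm ds-2\int_0^t\langle C\widehat x_\sigma,\mathrm dY\rangle-\int_0^t\operatorname{tr}(C\Pi_\sigma C^\top)\,\mathrm ds. \tag{2.3}$$

*Proof.* We omit the index $\sigma$. Write $\widehat x=KY+q$, where
$$\dot q=(A-KC)(KY+q)-\dot KY,\qquad q(0)=x_0.$$
Since $H=CK=C\Pi C^\top$ is symmetric, integration by parts gives
$$\int_0^t\langle C\widehat x,y\rangle\,\mathrm ds=\big\langle\tfrac12HY+Cq,Y\big\rangle(t)-\int_0^t\big\langle\tfrac12\dot HY+C\dot q,Y\big\rangle\,\mathrm ds .$$
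The right hand side and $\widehat x$ are continuous in $Y$, uniformly in $\sigma$. Uniqueness follows by density. For the observation (2.2), Itô's formula shows that the right hand side equals $\int_0^t\langle C\widehat x,\mathrm dY\rangle+\frac12\int_0^t\operatorname{tr}H\,\mathrm ds$. ∎

The definition of $\widehat x_\theta$ and Lemma 2.1 carry over unchanged. For $\theta\ge0$, the estimator obtained in this way is the limit of the deterministic estimators along any smooth uniform approximation of $Y$.

We use the following facts on the correct filter [15]. The innovation $I_t=Y_t-\int_0^tC\widehat x_\tau\,\mathrm ds$ is a standard $\mathcal Y_t$-Brownian motion. The error $X_t-\widehat x_\tau(t)$ has law $\mathcal N(0,\Pi_\tau(t))$ and is independent of $\mathcal Y_t$.

### 2.3. Actual and reported errors

For $\sigma\in\mathcal U$ the algebraic Riccati equation has a unique positive definite solution $\bar\Pi_\sigma$. With $\bar K_\sigma=\bar\Pi_\sigma C^\top$, the matrix $F_\sigma=A_\sigma-\bar K_\sigma C$ is Hurwitz [14]. By the implicit function theorem $\bar\Pi_\sigma$ is smooth in $\sigma$. Put $\bar P_\sigma=\bar\Pi_\sigma^{-1}$ and
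$$\mathcal A=\begin{bmatrix}A_\tau&0\\ \bar K_\sigma C&F_\sigma\end{bmatrix},\qquad\mathcal K=\begin{bmatrix}\bar K_\tau\\ \bar K_\sigma\end{bmatrix},\qquad\kappa_{\tau\sigma}(s)=\begin{bmatrix}-\mathrm{Id}&\mathrm{Id}\end{bmatrix}e^{\mathcal As}\mathcal K .$$
One checks that $\kappa_{\tau\tau}=0$. We extend $I$ to negative times by an independent Brownian motion and define the stationary process
$$Z_\sigma(t)=\begin{bmatrix}z_\tau(t)\\ z_\sigma(t)\end{bmatrix}=\int_{-\infty}^te^{\mathcal A(t-s)}\mathcal K\,\mathrm dI_s .$$
Integration by parts defines it pathwise. It is continuous in $\sigma$ and does not depend on $\Gamma_\sigma$.

By Lemma A.2, the difference $\widehat x_\sigma-z_\sigma$ decays exponentially. Hence $X_t-\widehat x_\sigma(t)$ is asymptotically centered Gaussian with covariance
$$\Xi(\tau,\sigma)=\bar\Pi_\tau+\int_0^\infty\kappa_{\tau\sigma}\kappa_{\tau\sigma}^\top\,\mathrm ds .$$

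**Definition 2.3.** The *reported error*, the *actual error* and the *overconfidence* of the filter $\sigma$ are
$$h(\sigma)=\operatorname{tr}(C\bar\Pi_\sigma C^\top),\qquad\mathcal E(\tau,\sigma)=\operatorname{tr}(C\,\Xi(\tau,\sigma)C^\top),\qquad d(\tau,\sigma)=\mathcal E(\tau,\sigma)-h(\sigma).$$

These functions are smooth. With the excess error $D(\tau,\sigma)=\int_0^\infty\|C\kappa_{\tau\sigma}\|_{\mathrm F}^2\,\mathrm ds$ we have
$$\mathcal E(\tau,\sigma)=h(\tau)+D(\tau,\sigma),\qquad d(\tau,\sigma)=D(\tau,\sigma)+h(\tau)-h(\sigma),\qquad d(\tau,\tau)=0. \tag{2.4}$$

The *spectrum* of the model $\sigma$ is
$$S_\sigma(\omega)=\mathrm{Id}+C(i\omega-A_\sigma)^{-1}BR_\sigma B^\top(-i\omega-A_\sigma^\top)^{-1}C^\top .$$
The fluctuations of the energies will be governed by the kernel
$$g_{\tau\sigma}(s)=\int_0^\infty k(u)^\top k(u+s)\,\mathrm du-k(s),\qquad k=C\kappa_{\tau\sigma},\quad s\ge0 .$$
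Formulas of the type (2.5) and (2.6) below are known, cf. [2, 19, 21]. We derive them together with the property of $g_{\tau\sigma}$ that we need.

**Lemma 2.4.** *We have $g_{\tau\sigma}=g_{\tau\sigma'}$ if and only if $S_\sigma=S_{\sigma'}$. Moreover*
$$d(\tau,\sigma)=\frac1{2\pi}\int_{\mathbb R}\operatorname{tr}(S_\sigma^{-1}S_\tau-\mathrm{Id})\,\mathrm d\omega, \tag{2.5}$$
$$D(\tau,\sigma)=\frac1{2\pi}\int_{\mathbb R}\operatorname{tr}(S_\sigma^{-1}S_\tau-\mathrm{Id})-\ln\det(S_\sigma^{-1}S_\tau)\,\mathrm d\omega. \tag{2.6}$$
*In particular, $D(\tau,\sigma)=0$ if and only if $S_\sigma=S_\tau$.*

*Proof.* Let $T_\sigma=\mathrm{Id}+C(i\omega-A_\sigma)^{-1}\bar K_\sigma$, whose inverse is $\mathrm{Id}-C(i\omega-F_\sigma)^{-1}\bar K_\sigma$. The algebraic Riccati equation gives $S_\sigma=T_\sigma T_\sigma^*$. The Fourier transform of $k$, extended by zero, is
$$\tilde k=(\mathrm{Id}-T_\sigma^{-1})T_\tau-(T_\tau-\mathrm{Id})=\mathrm{Id}-T_\sigma^{-1}T_\tau .$$
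Extend $g=g_{\tau\sigma}$ by $g(-s)=g(s)^\top$. Its transform is
$$\tilde k^*\tilde k-\tilde k-\tilde k^*=T_\tau^*S_\sigma^{-1}T_\tau-\mathrm{Id},$$
which proves the first claim.

The trace of this transform is $\operatorname{tr}(S_\sigma^{-1}S_\tau-\mathrm{Id})=O(\omega^{-2})$. The function $\operatorname{tr}g$ is continuous, with $\operatorname{tr}g(0)=D(\tau,\sigma)-h(\sigma)+h(\tau)$. Fourier inversion gives (2.5).

Next, $\det T_\sigma=\det(i\omega-F_\sigma)/\det(i\omega-A_\sigma)$. For $\lambda,\lambda'$ in the open left half plane we have, as a principal value,
$$\frac1{2\pi}\int_{\mathbb R}\ln\frac{|i\omega-\lambda|^2}{|i\omega-\lambda'|^2}\,\mathrm d\omega=\operatorname{Re}(\lambda'-\lambda).$$
Hence $\frac1{2\pi}\int\ln\det S_\sigma\,\mathrm d\omega=\operatorname{tr}(A_\sigma-F_\sigma)=h(\sigma)$, and (2.6) follows from (2.4) and (2.5). The integrand in (2.6) is the sum of $\lambda-1-\ln\lambda$ over the eigenvalues of $S_\tau^{1/2}S_\sigma^{-1}S_\tau^{1/2}$. This gives the last claim. ∎

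## 3. Long-time behavior of the state estimator

We fix $\tau\in\Sigma$, work under $\mathbb P_\tau$, and write $g_\sigma=g_{\tau\sigma}$.

Cover $\Sigma$ by the interiors of finitely many closed cubes contained in $\mathcal U$. For a random field we write $N_\sigma(t)=\mathcal O(f(t))$ if for every $p<\infty$ there is $c_p$ such that on each cube
$$\|N_\sigma(t)\|_{L^p}\le c_pf(t),\qquad\|N_\sigma(t)-N_{\sigma'}(t)\|_{L^p}\le c_pf(t)\|\sigma-\sigma'\|.$$
By Kolmogorov's criterion, the fields $N_\cdot(t)/f(t)$ are then tight in $C(\Sigma)$, and their maximum norms have bounded moments of all orders.

Such bounds multiply, by Hölder's inequality. Time integrals of $N_\sigma$ are $\mathcal O(\int f)$ by Minkowski's inequality. If $N_\sigma$ is adapted, its Itô integrals are $\mathcal O((\int f^2)^{1/2})$ by the Burkholder–Davis–Gundy inequality.

### 3.1. Growth of the energies

**Proposition 3.1.** *With $\zeta_\sigma(t)=\int_{-\infty}^tg_\sigma(t-s)\,\mathrm dI_s$ it holds that*
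$$\ell_\sigma(t)-\ell_\tau(t)=t\,d(\tau,\sigma)+2\int_0^t\langle\zeta_\sigma,\mathrm dI\rangle+\mathcal O(1). \tag{3.1}$$
*As $t\to\infty$, the fields*
$$G_t(\sigma)=t^{-1/2}\big(\ell_\sigma(t)-\ell_\tau(t)-t\,d(\tau,\sigma)\big)$$
*converge in law in $C(\Sigma)$ to a centered Gaussian field $G$ with covariance $4\langle g_\sigma,g_{\sigma'}\rangle_{L^2(0,\infty)}$.*

*Proof.* Inserting $\mathrm dY=C\widehat x_\tau\,\mathrm dt+\mathrm dI$ into (2.3) gives
$$\ell_\sigma-\ell_\tau=\int_0^t\|C(\widehat x_\sigma-\widehat x_\tau)\|^2\,\mathrm ds-2\int_0^t\langle C(\widehat x_\sigma-\widehat x_\tau),\mathrm dI\rangle+\int_0^t\operatorname{tr}\big(C(\Pi_\tau-\Pi_\sigma)C^\top\big)\,\mathrm ds .$$
Put $\mathcal C=[-C\;\;C]$. By Lemmas A.1 and A.2 we may replace $C(\widehat x_\sigma-\widehat x_\tau)$ by $\mathcal CZ_\sigma$, and the last integral by $t(h(\tau)-h(\sigma))$, at a cost of $\mathcal O(1)$.

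Let $L=\int_0^\infty e^{\mathcal A^\top s}\mathcal C^\top\mathcal Ce^{\mathcal As}\,\mathrm ds$. Then $\mathcal A^\top L+L\mathcal A=-\mathcal C^\top\mathcal C$ and $\operatorname{tr}(\mathcal K^\top L\mathcal K)=D(\tau,\sigma)$. Itô's formula for $Z_\sigma^\top LZ_\sigma=\mathcal O(1)$ yields
$$\int_0^t\|\mathcal CZ_\sigma\|^2\,\mathrm ds=tD(\tau,\sigma)+2\int_0^t\langle\mathcal K^\top LZ_\sigma,\mathrm dI\rangle+\mathcal O(1).$$
Since $(\mathcal K^\top L-\mathcal C)e^{\mathcal As}\mathcal K=g_\sigma(s)$, we obtain (3.1) from (2.4).

As $\zeta_\sigma=\mathcal O(1)$, we have $G_t=\mathcal O(1)$ for $t\ge1$, which gives tightness. By the ergodic theorem, $t^{-1}\int_0^t\langle\zeta_\sigma,\zeta_{\sigma'}\rangle\,\mathrm ds\to\langle g_\sigma,g_{\sigma'}\rangle_{L^2}$. The central limit theorem for continuous martingales then identifies the finite-dimensional limits. ∎

### 3.2. Selecting a single filter

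Put $\delta(\sigma,\sigma')=\|g_\sigma-g_{\sigma'}\|_{L^2(0,\infty)}$. This is a continuous pseudometric on $\Sigma$. By Lemma 2.4 it vanishes exactly for models with equal spectra. The next lemma shows that two small, separated groups of models are unlikely to carry comparable weight, whatever their overconfidence and their mass under $\nu$.

**Lemma 3.2.** *Let $\theta\ne0$ and $\varepsilon>0$. Let $U,U'\subset\Sigma$ be open sets of $\delta$-diameter at most $\varepsilon/4$ that contain points $\sigma_1\in U$, $\sigma_2\in U'$ with $\delta(\sigma_1,\sigma_2)\ge\varepsilon$. Then*
$$\mathbb P_\tau\big(|a_U(t)-a_{U'}(t)|\le t^{1/3}\big)\to0\qquad\text{as }t\to\infty .$$

*Proof.* With $\beta=|\theta|\sqrt t$ and $d=d(\tau,\cdot)$ define
$$\Psi_t(f)=\Lambda^\beta_U\big(\varsigma(\sqrt t\,d+f)\big)-\Lambda^\beta_{U'}\big(\varsigma(\sqrt t\,d+f)\big),\qquad f\in C(\Sigma).$$
Then $a_U(t)-a_{U'}(t)=\sqrt t\,\Psi_t(G_t)$, and every $\Psi_t$ is 2-Lipschitz.

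The variable $\xi=(G(\sigma_1)-G(\sigma_2))/(2\delta(\sigma_1,\sigma_2))$ is standard normal. With $\phi(\sigma)=\mathbb E[\xi G(\sigma)]$, the field $G-\xi\phi$ is independent of $\xi$. We have $\phi(\sigma_1)-\phi(\sigma_2)\ge2\varepsilon$ and $|\phi(\sigma)-\phi(\sigma')|\le2\delta(\sigma,\sigma')$, so that
$$\inf_U\phi-\sup_{U'}\phi\ge\varepsilon .$$
By monotonicity of the functionals $\Lambda$,
$$\varsigma\big(\Psi_t(f+u\phi)-\Psi_t(f)\big)\ge\varepsilon u\qquad\text{for all }f\in C(\Sigma),\ u\ge0 .$$
Let $\gamma>0$. Conditionally on $G-\xi\phi$, the event $|\Psi_t(G)|\le\gamma$ therefore confines $\xi$ to an interval of length at most $2\gamma/\varepsilon$. Its probability is at most $\gamma/\varepsilon$ for every $t$.

Along any sequence $t\to\infty$, Skorokhod's theorem provides a coupling in which $G_t\to G$ uniformly, almost surely. The common Lipschitz bound gives
$$\limsup_{t\to\infty}\mathbb P_\tau\big(|\Psi_t(G_t)|\le t^{-1/6}\big)\le\gamma/\varepsilon .$$
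Letting $\gamma\to0$ concludes the proof. ∎

**Definition 3.3.** Let $M_+(\tau)$ and $M_-(\tau)$ be the sets of maximizers and minimizers of $d(\tau,\cdot)$ on $\Sigma$. A set of parameters is *identifiable* if any two of its members with the same spectrum have the same matrices $A$ and $R$.

The sets $M_\pm(\tau)$ are compact and may be infinite. They are identifiable whenever $\Sigma$ is. No condition is imposed on the initial covariances.

**Theorem 3.4.** *Let $\theta\in[-\infty,\infty]\setminus\{0\}$ and assume that $M=M_{\operatorname{sgn}\theta}(\tau)$ is identifiable. Then there are $\mathcal Y_t$-measurable random parameters $\widehat\sigma_t\in M$ and standard normal vectors $\xi_t$, independent of $\widehat\sigma_t$, such that in $L^2(\mathbb P_\tau)$, as $t\to\infty$,*
$$\widehat x_\theta(t)-\widehat x_{\widehat\sigma_t}(t)\to0,\qquad X_t-\widehat x_\theta(t)-\Xi(\tau,\widehat\sigma_t)^{1/2}\xi_t\to0. \tag{3.2}$$
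*In particular*
$$\mathbb E_\tau\|C(X_t-\widehat x_\theta(t))\|^2=\mathbb E_\tau\,\mathcal E(\tau,\widehat\sigma_t)+o(1). \tag{3.3}$$

*Proof.* We choose the parameter at the earlier time $t'=t-t^{1/4}$, which makes it independent of the recent innovations.

*Step 1: choice of the parameter.* Fix $\varepsilon>0$ and cover $\Sigma$ by nonempty open sets $U_1,\dots,U_N$ of $\delta$-diameter at most $\varepsilon/4$. Let $\mathcal J$ be the set of indices $j$ for which $\overline{U_j}$ meets $M$, and choose $\sigma_j\in\overline{U_j}\cap M$ for these. Let $J$ be the smallest $j\in\mathcal J$ that maximizes $a_{U_j}(t')$ over $\mathcal J$.

Call $i$ *far from* $j\in\mathcal J$ if $U_i$ contains a point $\sigma$ with $\delta(\sigma,\sigma_j)>2\varepsilon$. We claim that with probability tending to one
$$a_{U_J}(t')-a_{U_i}(t')\ge (t')^{1/3}\qquad\text{for all }i\text{ far from }J. \tag{3.4}$$
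For $i\in\mathcal J$ this follows from the maximality of $J$ and from Lemma 3.2, applied to the finitely many far pairs.

For the remaining indices, Proposition 3.1 and the full support of $\nu$ give, in probability,
$$t^{-1}\big(a_{U_i}(t)-\varsigma\ell_\tau(t)\big)=\Lambda^{|\theta|t}_{U_i}\big(\varsigma d(\tau,\cdot)+\varsigma t^{-1/2}G_t\big)\to\sup_{U_i}\varsigma d(\tau,\cdot).$$
The limit equals $\max_\Sigma\varsigma d(\tau,\cdot)$ for $i\in\mathcal J$ and is strictly smaller otherwise. This proves (3.4).

*Step 2: concentration of the weights.* By (3.1), the field $\ell_\sigma-\ell_\tau$ changes by $\mathcal O(t^{1/4})$ between $t'$ and $t$. Each difference $a_{U_j}-a_{U_i}$ changes by at most twice the maximum norm of this increment. Further, $b(t)$ has bounded moments by Lemma A.2. Thus (3.4) and Lemma 2.1(ii) show that, on events $\Omega_t$ with $\mathbb P_\tau(\Omega_t)\to1$,
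$$\alpha_t\{\sigma:\delta(\sigma,\sigma_J)>2\varepsilon\}\le Ne^{-|\theta|t^{1/3}/2}.$$

*Step 3: the first limit.* Define
$$m_\varepsilon(t)=\max\{\|z_\sigma(t)-z_{\sigma'}(t)\|:\ \sigma\in\Sigma,\ \sigma'\in M,\ \delta(\sigma,\sigma')\le2\varepsilon\}.$$
Lemma 2.1(i) gives
$$\|\widehat x_\theta(t)-\widehat x_{\sigma_J}(t)\|\le c\Big(m_\varepsilon(t)+2\max_\sigma\|\widehat x_\sigma(t)-z_\sigma(t)\|+2b(t)\big(Ne^{-|\theta|t^{1/3}/2}+\mathbf 1_{\Omega_t^c}\big)\Big).$$
By stationarity and Lemma A.2, the upper limit of the $L^2$ norm of the left hand side is at most $c\|m_\varepsilon(0)\|_{L^2}$.

By compactness, $m_\varepsilon(0)$ decreases to $m_0(0)$ as $\varepsilon\to0$. If $\delta(\sigma,\sigma')=0$ and $\sigma'\in M$, then $S_\sigma=S_{\sigma'}$, and $\sigma\in M$ by (2.5). Identifiability gives $z_\sigma=z_{\sigma'}$. Hence $m_0(0)=0$, and $\|m_\varepsilon(0)\|_{L^2}\to0$ by dominated convergence. We let $\varepsilon=\varepsilon(t)$ tend to zero sufficiently slowly and set $\widehat\sigma_t=\sigma_J$. This proves the first limit in (3.2).

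*Step 4: the second limit.* The parameter $\widehat\sigma_t$ takes finitely many values and is $\mathcal Y_{t'}$-measurable. By Step 3 and Lemma A.2, the error $X_t-\widehat x_\theta(t)$ differs by $o(1)$ in $L^2$ from
$$\big(X_t-\widehat x_\tau(t)\big)-\int_{t'}^t\kappa_{\tau\widehat\sigma_t}(t-s)\,\mathrm dI_s .$$
Given $\mathcal Y_{t'}$, the two terms are independent centered Gaussian vectors. Their total covariance $\Xi_t$ is positive definite and satisfies $\Xi_t-\Xi(\tau,\widehat\sigma_t)\to0$ uniformly. Multiplying the displayed vector by $\Xi_t^{-1/2}$ defines $\xi_t$ and completes the proof. ∎

**Corollary 3.5.** *Let $\theta\in(0,\infty]$ and let all sets $M_+(\tau)$ be identifiable. If $\tau\notin M_+(\tau)$, then*
$$\liminf_{t\to\infty}\mathbb E_\tau\|\widehat x_\theta(t)-\widehat x_\tau(t)\|^2>0 .$$
*All parameters with $\tau\in M_+(\tau)$ minimize $h$ and share the same pair $(A,R)$.*

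*Proof.* If $\tau\notin M_+(\tau)$, then by (2.5) no member of $M_+(\tau)$ has the spectrum $S_\tau$. Hence $D(\tau,\cdot)$ has a positive minimum on this set. Since $X_t-\widehat x_\tau(t)$ is centered and independent of $\mathcal Y_t$, equations (3.3) and (2.4) give
$$\mathbb E_\tau\|C(\widehat x_\theta(t)-\widehat x_\tau(t))\|^2=\mathbb E_\tau D(\tau,\widehat\sigma_t)+o(1),$$
and the first claim follows.

If $\tau\in M_+(\tau)$, then (2.4) gives $h(\sigma)\ge h(\tau)+D(\tau,\sigma)$ for all $\sigma$. Thus $\tau$ minimizes $h$, and every other minimizer has the spectrum $S_\tau$. Such a minimizer lies in $M_+(\tau)$ by (2.5), so identifiability applies. ∎

### 3.3. Deterministic outputs

The selection is not an artifact of white noise. For a deterministic output let $\tilde y_t(\omega)=\int_0^te^{-i\omega s}y(s)\,\mathrm ds$. Inequalities between spectra are meant pointwise, in the order of Hermitian matrices.

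**Proposition 3.6.** *Let $\Sigma$ be finite and $\underline\sigma\in\Sigma$. Suppose that $S_{\underline\sigma}\le S_\sigma$ for all $\sigma\ne\underline\sigma$, with strict inequality on a compact set $\mathcal F$ of frequencies. Let $y\in L^\infty(0,\infty;\mathbb R^r)$ satisfy $\int_{\mathcal F}\|\tilde y_t\|^2\,\mathrm d\omega\to\infty$. Then $\widehat x_\theta(t)-\widehat x_{\underline\sigma}(t)\to0$ for every $\theta\in(0,\infty]$.*

*Proof.* By Lemma A.1 and Gronwall's inequality, $\widehat x_\sigma$ is bounded and differs by an exponentially decaying term from the solution of $\dot q=F_\sigma q+\bar K_\sigma y$, $q(0)=0$.

Feed $y\mathbf 1_{[0,t]}$ into this time-invariant filter. Its residual has the Fourier transform $T_\sigma^{-1}\tilde y_t$, and the $L^2$ norm of the residual on $(t,\infty)$ is bounded in $t$. Plancherel's theorem gives
$$\ell_{\underline\sigma}(t)-\ell_\sigma(t)=\frac1{2\pi}\int_{\mathbb R}\tilde y_t^*\big(S_{\underline\sigma}^{-1}-S_\sigma^{-1}\big)\tilde y_t\,\mathrm d\omega+O(1)\to\infty\qquad(\sigma\neq\underline\sigma).$$
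Lemma 2.1, applied to singletons, concludes the proof. ∎

## 4. Error analysis

An *estimator* is any family $\widehat x(t)$ of measurable functions of the observations up to time $t$. Its long-time worst case output error is
$$W(\widehat x)=\sup_{\tau\in\Sigma}\ \limsup_{t\to\infty}\ \mathbb E_\tau\|C(X_t-\widehat x(t))\|^2 .$$
For a fixed Kalman filter we have $W(\widehat x_\sigma)=\max_\tau\mathcal E(\tau,\sigma)$. Let $h^*=\max_\Sigma h$.

**Theorem 4.1.** *Assume that all sets $M_\pm(\tau)$ are identifiable.*

*(i) Every estimator satisfies $W(\widehat x)\ge h^*$.*

*(ii) For $\theta\in[-\infty,0)$ it holds that $W(\widehat x_\theta)=h^*$.*

*(iii) For $\theta\in(0,\infty]$ it holds that*
$$W(\widehat x_\theta)\ge\min_{\sigma\in\Sigma}W(\widehat x_\sigma).$$
*Moreover $W(\widehat x_\theta)>h^*$ unless all models have the same spectrum.*

*(iv) Let $\theta\in(0,\infty]$ and suppose that $\underline\sigma,\overline\sigma\in\Sigma$ satisfy $S_{\underline\sigma}\le S_\sigma\le S_{\overline\sigma}$ for all $\sigma\in\Sigma$. Then $\widehat x_\theta(t)-\widehat x_{\underline\sigma}(t)\to0$ in $L^2(\mathbb P_\tau)$ for every $\tau$, and*
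$$W(\widehat x_\theta)=\mathcal E(\overline\sigma,\underline\sigma)=\max_{\sigma\in\Sigma}W(\widehat x_\sigma).$$

*Proof.* (i) Under $\mathbb P_\tau$ the conditional mean of $X_t$ is $\widehat x_\tau(t)$. Its mean square output error tends to $h(\tau)$.

(ii) For $\sigma\in M_-(\tau)$ we have $d(\tau,\sigma)\le d(\tau,\tau)=0$. This means that $\mathcal E(\tau,\sigma)\le h(\sigma)\le h^*$. Now use (3.3) and (i).

(iii) Choose $\tau_0$ maximizing $\max_\sigma d(\tau,\sigma)$. For every $\sigma\in M_+(\tau_0)$, the pair $(\tau_0,\sigma)$ maximizes $d$ on $\Sigma\times\Sigma$. Since $\mathcal E(\tau,\sigma)-d(\tau,\sigma)$ does not depend on $\tau$, it follows that
$$\mathcal E(\tau_0,\sigma)=\max_\tau\mathcal E(\tau,\sigma)=W(\widehat x_\sigma).$$
Thus $\tau_0$ is a least favorable truth for every filter that can be selected under it. Equation (3.3) for $\tau_0$ gives the first claim.

For the second claim choose $\tau$ with $h(\tau)=h^*$, and $\sigma'$ with $S_{\sigma'}\ne S_\tau$. By (2.4) we have $d(\tau,\sigma')\ge D(\tau,\sigma')>0$. Hence every $\sigma\in M_+(\tau)$ satisfies $d(\tau,\sigma)>0$. By (2.5) this forces $S_\sigma\ne S_\tau$, and so
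$$\mathcal E(\tau,\sigma)=h^*+D(\tau,\sigma)>h^*.$$
Compactness of $M_+(\tau)$ and (3.3) give the strict inequality.

(iv) By (2.5), for every $\tau$ the set $M_+(\tau)$ consists of the models with spectrum $S_{\underline\sigma}$. They have the same stationary filter, by identifiability. Theorem 3.4 gives the convergence and $W(\widehat x_\theta)=W(\widehat x_{\underline\sigma})$.

Again by (2.5), the function $\mathcal E(\cdot,\sigma)$ is maximal at $\overline\sigma$. Therefore $W(\widehat x_\sigma)=h(\overline\sigma)+D(\overline\sigma,\sigma)$. The ordered eigenvalues of $S_{\overline\sigma}^{1/2}S_\sigma^{-1}S_{\overline\sigma}^{1/2}$ are at least one and are largest for $\sigma=\underline\sigma$. As $\lambda-1-\ln\lambda$ increases on $[1,\infty)$, formula (2.6) shows that $\underline\sigma$ maximizes $D(\overline\sigma,\cdot)$. ∎

For scalar outputs the same comparison holds for the probability of exceeding any threshold $a>0$. Let
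$$W_a(\widehat x)=\sup_{\tau\in\Sigma}\ \limsup_{t\to\infty}\ \mathbb P_\tau\big(|C(X_t-\widehat x(t))|>a\big),$$
and let $\psi_a(v)$ be the probability that a $\mathcal N(0,v)$ variable exceeds $a$ in modulus.

**Corollary 4.2.** *If $r=1$, then for every $a>0$ Theorem 4.1 holds with $W$, $h^*$ and $\mathcal E$ replaced by $W_a$, $\psi_a(h^*)$ and $\psi_a\circ\mathcal E$.*

*Proof.* Adding an independent variable to a centered Gaussian one cannot decrease the probability of leaving $[-a,a]$. This gives (i). The variances $\mathcal E(\tau,\sigma)$ are at least $h(\tau)>0$, so (3.2) implies
$$\mathbb P_\tau\big(|C(X_t-\widehat x_\theta(t))|>a\big)=\mathbb E_\tau\,\psi_a(\mathcal E(\tau,\widehat\sigma_t))+o(1).$$
The bounds on $\mathcal E$ in the preceding proof hold for each member of $M_\pm(\tau)$, and $\psi_a$ is continuous and strictly increasing. Assertions (ii)–(iv) follow. ∎

We finally compare with the risk neutral estimator. Here we measure the full state error, in the precision norm of the true model as in [13], and average over the true parameter.

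Fix $\sigma^0\in\mathcal U$ and distinct directions $\gamma_1,\dots,\gamma_N$ with $N\ge2$ and $\sum_k\gamma_k=0$. For small $\varepsilon>0$ let $\Sigma$ consist of the points $\sigma_k=\sigma^0+\varepsilon\gamma_k$, with uniform $\nu$. For $a>0$ set
$$p_{\varepsilon,a}(\widehat x)=\lim_{t\to\infty}\frac1N\sum_{j=1}^N\mathbb P_{\sigma_j}\big(\|X_t-\widehat x(t)\|_{\bar P_{\sigma_j}}>a\big).$$

**Proposition 4.3.** *Let $\theta\ne0$ and suppose that $k\mapsto\operatorname{sgn}(\theta)\,h'(\sigma^0)\gamma_k$ has a unique minimizer. Then for every $a>0$ there is $c>0$, independent of $|\theta|$, such that*
$$p_{\varepsilon,a}(\widehat x_\theta)=p_{\varepsilon,a}(\widehat x_0)+c\,\varepsilon^2+O(\varepsilon^3)\qquad\text{as }\varepsilon\to0 .$$

*Proof.* Let $k=1$ be the minimizer. The map $(\tau,\sigma)\mapsto\kappa_{\tau\sigma}\in L^2(0,\infty)$ is smooth and vanishes on the diagonal. Denoting its derivative in $\sigma$ at $(\sigma^0,\sigma^0)$ by $\kappa'$, we obtain
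$$\kappa_{\sigma_j\sigma_k}=\varepsilon\kappa'[\gamma_k-\gamma_j]+O(\varepsilon^2),\qquad d(\sigma_j,\sigma_k)=\varepsilon h'(\sigma^0)(\gamma_j-\gamma_k)+O(\varepsilon^2).$$
Hence $M_{\operatorname{sgn}\theta}(\sigma_j)=\{\sigma_1\}$ for all $j$ and small $\varepsilon$.

Put $\mathcal B(\gamma)=\int_0^\infty\kappa'[\gamma]\kappa'[\gamma]^\top\mathrm ds$. By Theorem 3.4, the error of $\widehat x_\theta$ under $\sigma_j$ is asymptotically centered Gaussian with covariance
$$\bar\Pi_{\sigma_j}+\varepsilon^2\mathcal B(\gamma_1-\gamma_j)+O(\varepsilon^3).$$

The risk neutral estimator is $\widehat x_0=(\sum_kP_{\sigma_k})^{-1}\sum_kP_{\sigma_k}\widehat x_{\sigma_k}$. Its matrix weights converge to $N^{-1}\mathrm{Id}+O(\varepsilon)$ as $t\to\infty$. The stationary kernel of $\widehat x_0-\widehat x_{\sigma_j}$ is therefore $-\varepsilon\kappa'[\gamma_j]+O(\varepsilon^2)$. So its error is asymptotically centered Gaussian with covariance
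$$\bar\Pi_{\sigma_j}+\varepsilon^2\mathcal B(\gamma_j)+O(\varepsilon^3).$$

The probability that a $\mathcal N(0,\mathrm{Id}+\Delta)$ vector has norm greater than $a$ is smooth near $\Delta=0$ and invariant under orthogonal conjugation. Its derivative at zero is thus $c_a\operatorname{tr}\Delta$, and multiples of the identity show that $c_a>0$. Since $\sum_j\gamma_j=0$,
$$\frac1N\sum_{j}\big(\mathcal B(\gamma_1-\gamma_j)-\mathcal B(\gamma_j)\big)=\mathcal B(\gamma_1).$$
This proves the expansion with $c=c_a\operatorname{tr}(\bar P_{\sigma^0}\mathcal B(\gamma_1))$.

It remains to show that $\mathcal B(\gamma_1)\ne0$. From $\kappa_{\tau\sigma}(0)=\bar K_\sigma-\bar K_\tau$ we get $\operatorname{tr}(C\kappa'[\gamma_1](0))=h'(\sigma^0)\gamma_1$. This is nonzero, because the numbers $\operatorname{sgn}(\theta)h'(\sigma^0)\gamma_k$ sum to zero and have a unique minimizer. The kernel $\kappa'[\gamma_1]$ is continuous, so $\mathcal B(\gamma_1)\ne0$. ∎

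The proposition applies to both signs of $\theta$. The advantage of negative $\theta$ in Theorem 4.1 concerns the worst true parameter, not the average one.

## 5. Examples

### 5.1. The oscillator with unknown damping

The first example of [13] is $\ddot q+c\dot q+q=v$ with measured position and $R=Q$. Let the damping $c$ range over a compact set with minimum $\underline c>0$ and maximum $\overline c>\underline c$. The normalized spectra are
$$S_c=1+|p_c|^{-2},\qquad|p_c(\omega)|^2=(1-\omega^2)^2+c^2\omega^2 .$$
They are strictly decreasing in $c$ for $\omega\ne0$, so the family is identifiable. By Theorem 4.1(iv), every risk averse estimator approaches the filter with the largest damping, whatever the true damping is. For finite families, Proposition 3.6 gives the same conclusion even for the undamped output $y(t)=\sin t$.

The experiments in [13] take the largest damping as the true one. This is the only choice for which the risk averse estimator is asymptotically correct. They use the horizon $T=5$, about which our results make no claim.

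Let $\beta_c=(c^2+2\sqrt2-2)^{1/2}$. The factorization $|p_c|^2+1=|\sqrt2-\omega^2+i\beta_c\omega|^2$ gives $h(c)=\operatorname{tr}(A_c-F_c)=\beta_c-c$. Hence
$$W(\widehat x_\theta)=\beta_{\underline c}-\underline c<1\qquad\text{for }\theta<0 .$$
For $\theta>0$, formula (2.5) and the residue theorem give, with $\beta=\beta_{\overline c}$,
$$\begin{aligned}
W(\widehat x_\theta)&=h(\overline c)+\frac1{2\pi}\int_{\mathbb R}\frac{(\overline c^2-\underline c^2)\,\omega^2}{|p_{\underline c}|^2\,(|p_{\overline c}|^2+1)}\,\mathrm d\omega\\
&=\beta-\overline c+\frac{(\overline c^2-\underline c^2)(\underline c+\beta)}{2\underline c\beta\big[(\sqrt2-1)^2+(\underline c+\beta)(\sqrt2\,\underline c+\beta)\big]} .
\end{aligned}$$
The ratio of the two errors is unbounded as $\underline c\to0$. For the range $\underline c=0.1$, $\overline c=3$ used in [13] we obtain the following values.

| Estimator | $W$ | $W_a$ for $a=3\sqrt{h^*}$ |
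|---|---|---|
| $\widehat x_\theta$ with $\theta<0$ (minimax) | 0.816 | 0.0027 |
| $\widehat x_\theta$ with $\theta>0$ | 4.44 | 0.20 |
| $\widehat x\equiv0$ | 5 | 0.23 |

In the worst case, the risk averse estimator is thus little better than discarding the measurements.

### 5.2. The amplidynes with unknown inductances

In the second example of [13] the inductances $L_2,L_4$ are uncertain. The equilibrium produced by the constant input does not depend on them and can be subtracted. With the gains $k_i$ and resistances $\varrho_i$ of that example, the spectra are
$$S=1+\frac RQ\prod_{i=1}^4\frac{k_i^2}{L_i^2\omega^2+\varrho_i^2}.$$
For $(L_2,L_4)\in[10,40]^2$ and every $\tau$, formula (2.5) gives $M_+(\tau)=\{(40,40)\}$ and $M_-(\tau)=\{(10,10)\}$. Theorem 4.1 applies, and risk aversion again selects the worst fixed filter.

Since $\varrho_2=\varrho_4$, the two cluster centers $(15,35)$ and $(35,15)$ used in [13] have the same spectrum. A family consisting of just these two models is not identifiable. By (3.1) the difference of their energies stays bounded in probability, and our selection theorem does not apply to it.

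### 5.3. A continuum of ties

Let $n=m=r=3$, $A=-\mathrm{Id}$, $B=C=\Gamma=\mathrm{Id}$ and $R_u=\mathrm{Id}+uu^\top$, where the unit vector $u$ is an unknown dominant noise direction. This family is identifiable. By (2.5),
$$d(u_0,u)=c\,(1-\langle u_0,u\rangle^2)$$
with a constant $c>0$. For every true direction $u_0$, the set $M_+(u_0)$ is the whole circle of orthogonal directions. Theorem 3.4 shows that the risk averse estimator does not average over this circle. At each large time it is close to the filter of one random direction orthogonal to the true one.

## 6. Conclusion

Over long horizons, aversion to large energies is a preference for overconfident models. Within the family of entropic estimators, it is the negative risk parameters that minimize the worst case output error.

Our results assume stable dynamics, a known output covariance and identifiability. The minimax statement concerns the output error, while Theorem 3.4, Corollary 3.5 and Proposition 4.3 concern the full state. We have not treated short horizons or families of indistinguishable models, where risk aversion may well be useful.

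## Appendix A. Technical proofs

We need the standard convergence of the Kalman filter to its stationary version in a form that is uniform in the parameter. Below, $\sigma$ ranges over the cubes fixed in Section 3. The constants $c,\lambda>0$ are independent of $\sigma$ and $t$ and may change from line to line.

**Lemma A.1.** *It holds that $c^{-1}\mathrm{Id}\le\Pi_\sigma(t)\le c\,\mathrm{Id}$ and*
$$\|\Pi_\sigma(t)-\bar\Pi_\sigma\|+\|\partial_\sigma(\Pi_\sigma(t)-\bar\Pi_\sigma)\|\le ce^{-\lambda t}.$$

*Proof.* We omit the index $\sigma$. By compactness, $e^{Ft}$ and its derivative in $\sigma$ are bounded by $ce^{-\lambda t}$. The difference $\Delta=\Pi-\bar\Pi$ solves $\dot\Delta=F\Delta+\Delta F^\top-\Delta C^\top C\Delta$ with initial value $\Delta_0=\Gamma-\bar\Pi$. Differentiation confirms that
$$\Delta(t)=e^{Ft}\Delta_0\big(\mathrm{Id}+H(t)\Delta_0\big)^{-1}e^{F^\top t},\qquad H(t)=\int_0^te^{F^\top s}C^\top Ce^{Fs}\,\mathrm ds,$$
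provided that the inverse exists.

The algebraic Riccati equation can be written as
$$\bar PF+F^\top\bar P+C^\top C+\bar PBRB^\top\bar P=0 .$$
Hence $H(t)\le\bar P$, and so $H^{1/2}\bar\Pi H^{1/2}\le\mathrm{Id}$, for all $t\in[0,\infty]$. Consider
$$\mathrm{Id}+H^{1/2}\Delta_0H^{1/2}=\big(\mathrm{Id}-H^{1/2}\bar\Pi H^{1/2}\big)+H^{1/2}\Gamma H^{1/2}.$$
Both summands are positive semidefinite. The kernel of the second is that of $H$, on which the first is the identity. The sum is therefore positive definite, and it has the same determinant as $\mathrm{Id}+H\Delta_0$.

The matrices $H$ and $\partial_\sigma H$ are continuous in $(t,\sigma)$ up to $t=\infty$. By compactness, the inverse above and its derivative in $\sigma$ are bounded. This gives the exponential estimate. Finally, $\Pi_\sigma(t)$ is positive definite and jointly continuous up to $t=\infty$, which gives the two-sided bound. ∎

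**Lemma A.2.** *Under $\mathbb P_\tau$, and for $u\ge0$, it holds that*
$$Z_\sigma(t)=\mathcal O(1),\qquad\int_{-\infty}^{t-u}e^{\mathcal A(t-s)}\mathcal K\,\mathrm dI_s=\mathcal O(e^{-\lambda u}),\qquad\widehat x_\sigma(t)-z_\sigma(t)=\mathcal O(e^{-\lambda t}).$$

*Proof.* The matrix $\mathcal A$ is Hurwitz and smooth in $\sigma$. Thus $e^{\mathcal As}\mathcal K$ and its derivative in $\sigma$ decay exponentially, which gives the first two claims.

The pair $\widehat Z=(\widehat x_\tau,\widehat x_\sigma)$ solves $\mathrm d\widehat Z=\mathcal A(t)\widehat Z\,\mathrm dt+\mathcal K(t)\,\mathrm dI$, where $\mathcal A(t)$ and $\mathcal K(t)$ are formed with the time-dependent gains. By Lemma A.1, the differences $\mathcal A(t)-\mathcal A$ and $\mathcal K(t)-\mathcal K$ are bounded by $ce^{-\lambda t}$, together with their derivatives in $\sigma$.

Gronwall's inequality shows that the transition matrix of $\mathcal A(t)$ satisfies $\|\Phi(t,s)\|\le ce^{-\lambda(t-s)}$. After decreasing $\lambda$, the same bound holds for
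$$\partial_\sigma\Phi(t,s)=\int_s^t\Phi(t,u)\,\partial_\sigma\mathcal A(u)\,\Phi(u,s)\,\mathrm du .$$
Variation of constants gives
$$\begin{aligned}
\widehat Z(t)-Z_\sigma(t)={}&\Phi(t,0)\big(\widehat Z(0)-Z_\sigma(0)\big)+\int_0^t\Phi(t,s)(\mathcal A(s)-\mathcal A)Z_\sigma(s)\,\mathrm ds\\
&+\int_0^t\Phi(t,s)(\mathcal K(s)-\mathcal K)\,\mathrm dI_s .
\end{aligned}$$
Each term is $\mathcal O((1+t)e^{-\lambda t})$. Decreasing $\lambda$ once more proves the last claim. ∎
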